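\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\title{\bf Common Jumps and Minimax Density Estimation for Random Effects in Basic Affine Jump-Diffusion Processes}
\author{Claude}
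\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the density of a random jump intensity can be estimated from $n$ basic affine jump-diffusion (BAJD) trajectories observed up to time $T$, when the trajectories may jump together and have correlated Brownian motions. The dependence is unknown, may vary randomly in time, and is restricted only by a bound $\rho\in[0,1]$ on its average pairwise strength. For an $s$-H\"older density on $[0,1]$ and squared $L^2$ loss, we obtain the minimax rate for all $n\ge2$, $T\ge1$ and $\rho$. With $M=\min(n,1/\rho)$, it is the sum of $n^{-2s/(2s+1)}$ and a second term. As $T$ grows, this term passes from a deconvolution rate to $(MT)^{-2s/(2s+3)}$ and then to $T^{-s/(s+1)}$. The rate holds under continuous observation. It also holds at a fixed sampling step if the common parameters are known and the jump sizes have an exponential moment. In both cases it is attained without knowing $\rho$. By contrast, for $\rho=1$, $n\ge T$ and continuous observation, not knowing $s$ has a price even in integrated loss: $T$ must be replaced by $T/\log T$, and this suffices. For Gamma jumps of known shape, we then let all five parameters be unknown and individual within a compact box. We find the minimax rate, from discrete data, for the joint density of any $d$ of them that include the intensity, provided $\rho\ge T^{-(s+d)/(s+2)}$.
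\end{abstract}

\noindent\textbf{Keywords:} Basic affine jump-diffusion process; random effects; common jumps; cross-sectional dependence; minimax rate; adaptation; low-frequency observation.

\noindent\textbf{Mathematics Subject Classification 2020:} 62G07; 62C20; 62M05; 60H10; 91G70.

\section{Introduction}

Stochastic differential equations with random effects describe populations whose members follow the same mechanism with individual coefficients. The density of these coefficients is usually recovered in two stages: each coefficient is estimated from its own trajectory, and the estimates are then smoothed or deconvolved; see \cite{CGS,Del}. This theory is built on independent trajectories.

The basic affine jump-diffusion (BAJD) of Duffie and G\^arleanu \cite{DG} is a Cox--Ingersoll--Ross process with additional positive compound Poisson jumps. Fathallah \cite{Fat} recently made its jump intensity a random effect with density $f$. For $n$ independent, continuously observed trajectories and $f\in C^2$, he showed that a Bernstein estimator has mean integrated squared error of order $n^{-4/5}$ when the horizon $T$ tends to infinity first. He left open the joint behavior in $n$ and $T$, as well as random effects in the jump size and in the mean reversion.

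The application in \cite{Fat} raises a further question. Its data are daily observations of index funds, sector funds and stocks held by those funds, and such series jump together. Indeed, the BAJD was designed in \cite{DG} to model correlated defaults through sector and market components. A common shock enters many first-stage estimates at once, so their errors need not average out over the panel. The question is what can then be learned about $f$.

The present paper answers it in the minimax sense. Let $\rho$ bound the average pairwise dependence, so that $\rho=0$ covers independence and $\rho=1$ is no restriction. Theorem~\ref{thm:main} gives the minimax rate over H\"older classes for all $n$, $T$ and $\rho$. It covers continuous observation. It also covers observation at a fixed step, when the common parameters are known and the jumps have an exponential moment. In particular, uniformly consistent estimation is possible exactly when $n\to\infty$ and $\rho/T\to0$. For the smoothness $s=2$ of \cite{Fat} and unrestricted dependence, the rate is $n^{-4/5}+T^{-2/3}$. Theorem~\ref{thm:adapt} shows that unrestricted dependence makes adaptation to $s$ cost a logarithm in $L^2$ loss, which does not happen for an independent sample. Theorem~\ref{thm:gamma} treats Gamma jumps with all parameters unknown and individual. It is sharp unless the dependence is very weak and, at the same time, $n$ is large relative to $T$.

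The upper bound of Theorem~\ref{thm:main} rests on exponential martingales that estimate $e^{zC_i}$ without bias, where $C_i$ is the $i$-th intensity and $z$ is complex. Their covariances can be bounded although the panel need not be jointly affine or Markov. Analyticity in $z$ then shows that only dependence between individuals with nearby intensities matters. Accordingly, the lower bounds use sectors made of similar individuals.

The closest earlier work is as follows. For independent Poisson counts at a fixed horizon, logarithmic minimax rates are due to Hengartner \cite{Hen} and Roueff and Ryd\'en \cite{RR}; Comte and Genon-Catalot \cite{CG} also consider large horizons. Lee and Kennedy \cite{LK} found pointwise minimax rates for independent binomial counts with any number of trials. Our short-horizon regime has the form found in \cite{Hen,RR,LK}, with $\min(n,1/\rho)$ in place of $n$. Kernel estimators built from estimated effects are analyzed in \cite{OY} for independent units and in \cite{BGS} under weak cross-sectional dependence. For Gaussian errors, Efron \cite{Efr} computed the variance added by correlation. Han and Zhang \cite{HZ} developed empirical Bayes theory in which $n$ is divided by the operator norm of the correlation matrix. In our problem, substituting an effective sample size gives the correct rate only at short horizons. The exponent $s/(s+1)$ is a limiting case of the pointwise rates of Chao and Dobriban \cite{CD} for adversarial Wasserstein contamination. Here it is produced by unbiased first-stage errors. We borrow the affine transform \cite{DFS}, reconstruction from Fourier coefficients \cite{AH}, moment matching \cite{WY}, the selection method of \cite{Lep,GL} and the constrained-risk argument of \cite{BL}.

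The paper has two substantive parts. Section~\ref{sec:general} introduces the dependent model, constructs the estimator, and establishes the minimax rate and the price of adaptation. Section~\ref{sec:gamma} specializes to Gamma jumps with individual parameters. Appendix~\ref{app} contains the proofs of the auxiliary lemmas.

\section{General BAJD random-effect model with dependent trajectories}\label{sec:general}

\subsection{Preliminaries and model}

Fix $s>0$ and $L>1$, and put $r=\lceil s\rceil-1$. Let $\cH_d(s,L)$ be the set of probability densities on $[0,1]^d$ whose partial derivatives of orders $0,\dots,r$ are bounded by $L$, those of order $r$ being $(s-r)$-H\"older with constant $L$. We write $\|\cdot\|$ for the norm of $L^2([0,1]^d)$. For $k\in\mathbb Z^d$, put $e_k(x)=e^{2\pi\ii k\cdot x}$ and $|k|=\max_j|k_j|$.

Throughout, $n\ge2$ and $T\ge1$. The letter $A$ and the symbols $\lesssim,\asymp$ refer to positive constants that may change from line to line. They may depend on $s$, $L$ and the fixed model parameters, but never on $n$, $T$, $\rho$ or a resolution level.

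Let $(\Omega,\cF,(\cF_t),\mathbb P)$ satisfy the usual conditions, and write $\E_0=\E(\cdot\mid\cF_0)$. Fix $a,b,\sigma,y_0>0$ and a probability density $q$ on $(0,\infty)$. For $i=1,\dots,n$,
\begin{equation}\label{eq:sde}
\dd Y^{(i)}_t=(a-bY^{(i)}_t)\dd t+\sigma\sqrt{Y^{(i)}_t}\dd W^{(i)}_t+\dd J^{(i)}_t,\qquad Y_0^{(i)}=y_0,
\end{equation}
where $J^{(i)}$ is an adapted increasing pure-jump process with jump measure $\mu_i$.

\begin{assumption}\label{ass:pop}
The intensities $C_1,\dots,C_n$ are $\cF_0$-measurable and i.i.d.\ with density $f\in\cH_1(s,L)$. Each $W^{(i)}$ is an $(\cF_t)$-Brownian motion, and $\mu_i$ has $(\cF_t)$-compensator $\nu_i(\dd t,\dd x)=C_iq(x)\dd x\dd t$.
\end{assumption}

\begin{assumption}\label{ass:dep}
There is a symmetric $\cF_0$-measurable matrix $(\gamma_{ij})$ with entries in $[0,1]$ and $\gamma_{ii}=1$ such that, for $i\ne j$:
\begin{enumerate}
\item $|\dd\langle W^{(i)},W^{(j)}\rangle_t|\le\gamma_{ij}\dd t$;
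\item the compensator of $\ind_{\{\Delta J^{(j)}_t>0\}}\mu_i(\dd t,\dd x)$ is at most $\gamma_{ij}q(x)\dd x\dd t$.
\end{enumerate}
Moreover, $\frac1{n(n-1)}\sum_{i\ne j}\E\gamma_{ij}\le\rho$.
\end{assumption}

We denote by $\cP(s,L,\rho)$ the class of all models satisfying both assumptions.

\begin{rema}
Given $\cF_0$, each trajectory is a BAJD with intensity $C_i$. The choice $\gamma_{ij}\equiv1$ is always admissible, so Assumption~\ref{ass:dep} is void for $\rho=1$. If individuals fall independently into $M$ equally likely sectors with mutually independent driving noises, one may take $\rho=1/M$, whatever happens inside a sector. The matrix $\gamma$ is unknown and may depend on the intensities.
\end{rema}

We consider two observation schemes.
\begin{itemize}
\item[(C)] The trajectories are observed on $[0,T]$, so their jump counts $N_T^{(i)}$ are observed. Our estimators will not use $a,b,\sigma,q$.
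\item[(D)] Only $Y^{(i)}_{l\Delta}$, $0\le l\le m$, are observed, where $\Delta>0$ is fixed and $T=m\Delta$. Here $a,b,\sigma,q$ are known, and $\int e^{u_0x}q(x)\dd x<\infty$ for some $u_0>0$.
\end{itemize}

Conditions 1 and 2 are used only through the following lemma. Like all lemmas in the paper, it is proved in Appendix~\ref{app}.

\begin{lemm}\label{lem:cov}
Let $X=\int_0^TH_t\dd W_t^{(i)}+\int_0^T\!\!\int G_t(x)(\mu_i-\nu_i)(\dd t,\dd x)$, with complex predictable integrands such that
\[
\E_0\int_0^T\Big(|H_t|^2+\int|G_t(x)|^2q(x)\dd x\Big)\dd t\le Q .
\]
Let $X'$ be of the same form for an index $j$, with the same bound $Q$. Then $|\E_0X\overline{X'}|\le\gamma_{ij}Q$.
\end{lemm}

\subsection{Unbiased estimation of exponentials of the random intensities}

In scheme (C), set $Z_i(z)=(1+z/T)^{N_T^{(i)}}$. In scheme (D), define for small complex $u$
\[
\psi_t(u)=\frac{ue^{-bt}}{1-u\sigma^2(1-e^{-bt})/(2b)},\qquad
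\widehat q(u)=\int(e^{ux}-1)q(x)\dd x,\qquad
\Lambda(u)=\int_0^\Delta\widehat q(\psi_t(u))\dd t .
\]
Since $\Lambda(0)=0$ and $\Lambda'(0)>0$, the function $\Lambda$ has a holomorphic inverse near $0$. With $u=\Lambda^{-1}(z/m)$, set
\[
Z_i(z)=\exp\sum_{l=1}^m\Big(uY^{(i)}_{l\Delta}-\psi_\Delta(u)Y^{(i)}_{(l-1)\Delta}-a\int_0^\Delta\psi_t(u)\dd t\Big).
\]

\begin{prop}\label{prop:exp}
In either scheme there are constants $\eta_0\in(0,1]$ and $A_0$ such that $Z_i$ is holomorphic in a neighborhood of $\{|z|\le\eta_0T\}$, and $\xi_i(z):=e^{-zC_i}Z_i(z)-1$ satisfies $\xi_i(0)=0$, $\E_0\xi_i(z)=0$ and
\begin{equation}\label{eq:cov}
\big|\E_0\,\xi_i(z)\overline{\xi_j(w)}\big|\le\gamma_{ij}\big(e^{A_0R^2/T}-1\big),\qquad |z|,|w|\le R\le\eta_0T .
\end{equation}
\end{prop}

\begin{proof}[\bf Proof of Proposition~\ref{prop:exp}]
We drop the index $i$. By Lemma~\ref{lem:cov}, it suffices to write $\xi(z)$ as a stochastic integral with $Q=e^{A_0|z|^2/T}-1$.

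In scheme (C), let $\cE_t=(1+z/T)^{N_t}e^{-zCt/T}$. Then $\xi(z)=(z/T)\int_0^T\cE_{t-}(\dd N_t-C\dd t)$ and $\E_0|\cE_t|^2=e^{Ct|z|^2/T^2}$. Since $C\le1$, we may take $\eta_0=A_0=1$.

In scheme (D), choose $\eta_0$ so small that $|u|\le A|z|/T$ is as small as required below. Put $v_t=\psi_{l\Delta-t}(u)$ for $t\in((l-1)\Delta,l\Delta]$. Then $|v_t|\le2|u|$, $v'=bv-\sigma^2v^2/2$ on each interval, and $\int_0^T\widehat q(v_t)\dd t=z$. Integrating $\dd(v_tY_t)$ over each interval gives $e^{-zC}Z(z)=\cE_T(v)$, where
\[
\cE_t(v)=\exp\Big(\int_0^t\sigma v\sqrt Y\dd W-\frac{\sigma^2}2\int_0^tv^2Y\dd t'+\int_0^tv\dd J-C\int_0^t\widehat q(v)\dd t'\Big).
\]
By It\^o's formula, $\cE_T(v)-1$ is the stochastic integral with $H_t=\cE_{t-}(v)\sigma v_t\sqrt{Y_{t-}}$ and $G_t(x)=\cE_{t-}(v)(e^{v_tx}-1)$.

We now bound the fourth moment of $\cE_t(v)$. Since $\widehat q(v)=\widehat q\,'(0)v+O(|v|^2)$, the linear terms cancel when we compare exponents, and
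\[
|\cE_t(v)|^8\le\cE_t(8\operatorname{Re}v)\exp\Big(A|u|^2\int_0^T(1+Y_{t'})\dd t'\Big).
\]
The first factor is a positive local martingale, so its conditional mean is at most one. For small $\eta>0$ and $w=2\eta/b$, we have $\sigma^2w^2/2-bw+\eta\le0$. Hence $\exp\{wY_t+\eta\int_0^tY-t(aw+C\widehat q(w))\}$ is a positive local supermartingale, and $\E_0\exp(\eta\int_0^TY)\le e^{A\eta T}$. The Cauchy--Schwarz inequality gives $\E_0|\cE_t(v)|^4\le e^{A|u|^2T}$. Also $\sup_t\E_0Y_t^2\le A$, because $b>0$. The integral in Lemma~\ref{lem:cov} is therefore at most
\[
A|u|^2\int_0^T\E_0\big[|\cE_t(v)|^2(1+Y_t)\big]\dd t\le A\frac{|z|^2}Te^{A|z|^2/T}\le e^{2A|z|^2/T}-1 .\qedhere
\]
\end{proof}

\subsection{Minimum-distance estimator of the random-effect density}\label{sec:est}

We describe the construction in dimension $d$, since it is used again in Section~\ref{sec:gamma}. Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Let $\cT_1\subset\cT_2\subset\cdots$ be finite families of functions such that each $\cT_K$ contains either $\{e_k:|k|\le K\}$ or, when $d=1$, $\{p_0,\dots,p_K\}$. Given estimates $\widehat I(\varphi)$ of $\int\varphi f$, put
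\begin{equation}\label{eq:est}
\cD_K(g)^2=\sum_{\varphi\in\cT_K}\Big|\widehat I(\varphi)-\int\varphi g\Big|^2,\qquad
(\widehat f,\widehat K)\in\operatorname*{argmin}_{g\in\cH_d(s,L),\ 1\le K\le n}\big\{K^{-s}+\cD_K(g)\big\}.
\end{equation}
The class $\cH_d(s,L)$ is compact for the uniform norm, so a measurable minimizer exists.

Let $\mathcal V_J$ be the space of functions that are polynomials of degree at most $r$ on each of the $J^d$ cubes of the regular partition of $[0,1]^d$. The next lemma shows that $f$ need not be periodic.

\begin{lemm}\label{lem:stab}
There is an integer $A_1=A_1(r,d)$ such that
\begin{equation}\label{eq:frame}
\|v\|^2\le2\sum_{|k|\le K}\Big|\int e_kv\Big|^2,\qquad v\in\mathcal V_J,\quad K\ge A_1J .
\end{equation}
Moreover, $\|f-g\|\lesssim K^{-s}+\big(\sum_{\varphi\in\cT_K}|\int\varphi(f-g)|^2\big)^{1/2}$ for all $f,g\in\cH_d(s,L)$ and $K\ge1$.
\end{lemm}

\begin{prop}\label{prop:oracle}
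For every realization of the data, $\|\widehat f-f\|\lesssim\min_{1\le K\le n}\{K^{-s}+\cD_K(f)\}$.
\end{prop}

\begin{proof}[\bf Proof of Proposition~\ref{prop:oracle}]
Apply Lemma~\ref{lem:stab} at level $K\wedge\widehat K$. Since $\cD_K$ is nondecreasing in $K$,
\[
\|\widehat f-f\|\lesssim\widehat K^{-s}+\cD_{\widehat K}(\widehat f)+K^{-s}+\cD_K(f)\le2\{K^{-s}+\cD_K(f)\}.\qedhere
\]
\end{proof}

For the model \eqref{eq:sde}, put $K_T=\lfloor\eta_0T/(4\pi)\rfloor$ and $\overline Z=n^{-1}\sum_iZ_i$. Let $\cT_K$ consist of the $e_k$ with $|k|\le K\wedge K_T$, together with $p_0,\dots,p_K$ when $K>K_T$. We use
\begin{equation}\label{eq:I}
\widehat I(e_k)=\overline Z(2\pi\ii k),\qquad \widehat I(p_l)=p_l\Big(\frac{\dd}{\dd z}\Big)\overline Z(z)\Big|_{z=0}.
\end{equation}
The resulting estimator does not involve $\rho$ or $\gamma$.

The next lemma localizes the effect of dependence. Put $H_K(x)=\prod_{j=1}^dK\big(1+K\operatorname{dist}(x_j,\mathbb Z)\big)^{-2}$.

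\begin{lemm}\label{lem:fejer}
For every integer $K\ge1$ there is a function $F_K$ with $0\le F_K\lesssim H_K$ such that, for all $\alpha_i\in\mathbb C$ and $x_i,y_i\in\R^d$,
\begin{align}
\sum_{|k|\le K}\Big|\sum_i\alpha_ie_k(x_i)\Big|^2&\le\sum_{i,j}\alpha_i\overline{\alpha_j}\,F_K(x_i-x_j),\label{eq:fej1}\\
\sum_{|k|\le K}\Big|\sum_i\alpha_ie_k(x_i+y_i)\Big|^2&\lesssim\sum_{i,j}\alpha_i^*\alpha_j^*\,H_K(x_i-x_j),\qquad \alpha_i^*=|\alpha_i|(1+K|y_i|)^{2d}.\label{eq:fej2}
\end{align}
If $U_1,\dots,U_n$ are i.i.d.\ with density in $\cH_d(s,L)$ and $\gamma$ is as in Assumption~\ref{ass:dep}, then
\begin{equation}\label{eq:local}
\frac1{n^2}\sum_{i,j}\E\big[\gamma_{ij}H_K(U_i-U_j)\big]\lesssim\frac{K^d}n+(1\wedge K^d\rho).
\end{equation}
\end{lemm}

\subsection{The minimax rate}

Put $M=\min(n,1/\rho)$, with $1/0=\infty$, and $\ell=\log(eM/T^{s+1/2})$. Define
\begin{equation}\label{eq:rate}
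\mathfrak r(n,T,\rho)=n^{-\frac{2s}{2s+1}}+
\begin{cases}
\Big(\sqrt{T\ell}+\dfrac{\ell}{\log(e+\ell/T)}\Big)^{-2s},&1\le T<M^{\frac2{2s+1}},\\[3mm]
(MT)^{-\frac{2s}{2s+3}},&M^{\frac2{2s+1}}\le T<M^{2s+2},\\[2mm]
T^{-\frac s{s+1}},&T\ge M^{2s+2}.
\end{cases}
\end{equation}
All regimes come from one equation. For real $K>0$, let
\[
\Phi(K)=K\log(1+K/T),\qquad \Psi(K)=\frac Kn\,e^{\Phi(K)}+(1\wedge K\rho)\big(e^{\Phi(K)}-1\big).
\]
Both functions are increasing, and
\begin{equation}\label{eq:Phi}
\frac{K^2}{K+T}\le\Phi(K)\le\frac{K^2}T,\qquad \Phi(tK)\ge t\Phi(K)\quad(t\ge1).
\end{equation}

\begin{lemm}\label{lem:rate}
The equation $K^{2s}\Psi(K)=1$ has a unique solution $K_*$. It satisfies $2^{-1/(2s)}\le K_*\le n$ and $K_*^{-2s}\asymp\mathfrak r(n,T,\rho)$.
\end{lemm}

The lower bound needs two more lemmas. The first constructs two laws on a grid whose Poisson mixtures are close. The second is Assouad's lemma for composite hypotheses.

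\begin{lemm}\label{lem:match}
Let $K\ge6$. There are an integer $D$ with $1\le D\le\min\{K/6,\,1+\Phi(K)\}$ and weights $w_0,\dots,w_{3D-1}\in[0,1]$, equal to $1$ for $D\le l<2D$, with the following property. If $[x,x+3D/K]\subset[1/2,1]$ and $0<\eps\le1/2$, then
\[
\pi_\pm=\sum_{l=0}^{3D-1}\frac{1\pm\eps(-1)^lw_l}{3D}\,\delta_{x+l/K}
\]
are probability measures, and the mixtures $\mathsf Q_\pm=\int\mathrm{Poisson}(T\theta)\,\pi_\pm(\dd\theta)$ satisfy $\chi^2(\mathsf Q_+,\mathsf Q_-)\le8e^6\eps^2e^{-\Phi(K)/400}$.
\end{lemm}

\begin{lemm}\label{lem:assouad}
Let $I_1,\dots,I_J\subset[0,1]^d$ be cubes with disjoint interiors, and let $\mathcal G_{j,+},\mathcal G_{j,-}\subset L^2(I_j)$ be sets at distance at least $\delta$. For $\omega\in\{+,-\}^J$, let $\mathbb P_\omega$ be a finite mixture of models from a class, each with a density satisfying $f|_{I_j}\in\mathcal G_{j,\omega_j}$ for all $j$. Suppose the laws of the data under $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ are within $1/2$ in total variation whenever $\omega,\omega'$ differ in one coordinate. Then the minimax squared $L^2$ risk over the class is at least $J\delta^2/16$.
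\end{lemm}

We can now state the main result.

\begin{Theo}\label{thm:main}
In either scheme (C) or (D), for all $n\ge2$, $T\ge1$ and $\rho\in[0,1]$,
\[
\mathfrak r(n,T,\rho)\lesssim\inf_{\widetilde f}\sup_{\cP(s,L,\rho)}\E\|\widetilde f-f\|^2\le\sup_{\cP(s,L,\rho)}\E\|\widehat f-f\|^2\lesssim\mathfrak r(n,T,\rho),
\]
where $\widehat f$ is given by \eqref{eq:est} and \eqref{eq:I}. The infimum is over all estimators, including those that use $\rho,a,b,\sigma,q$.
\end{Theo}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:rate}, we may replace $\mathfrak r$ by $K_*^{-2s}$.

\medskip\noindent\textbf{Step 1: upper bound.}
We claim that, for some constant $A_2\ge1$ and every integer $K\ge1$,
\begin{equation}\label{eq:var}
\E\,\cD_K(f)^2\lesssim\frac Kn+\Big(\frac Kn+(1\wedge K\rho)\Big)\big(e^{A_2\Phi(K)}-1\big)\le\Psi(A_2K).
\end{equation}
The last inequality follows from \eqref{eq:Phi}.

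Suppose first that $K\le K_T$, and put $R=4\pi K\le\eta_0T$. Write $\xi_i(z)=\sum_{p\ge1}\alpha_{i,p}z^p$. Cauchy's formula on $|z|=R$ and \eqref{eq:cov} give
\[
|\E_0\,\alpha_{i,p}\overline{\alpha_{j,p}}|\le\gamma_{ij}R^{-2p}\big(e^{A_0R^2/T}-1\big).
\]
For $|k|\le K$,
\[
\widehat I(e_k)-\int e_kf=\Big(\frac1n\sum_ie_k(C_i)-\int e_kf\Big)+\sum_{p\ge1}(2\pi\ii k)^p\,\frac1n\sum_i\alpha_{i,p}e_k(C_i).
\]
We measure both terms in the norm $(\E\sum_{|k|\le K}|\cdot|^2)^{1/2}$. The first has norm at most $(3K/n)^{1/2}$. For the second, use $|2\pi k|\le R/2$, Minkowski's inequality in $p$, and \eqref{eq:fej1}. Its norm is at most
\[
\sum_{p\ge1}2^{-p}\Big(\big(e^{A_0R^2/T}-1\big)\frac1{n^2}\sum_{i,j}\E\big[\gamma_{ij}F_K(C_i-C_j)\big]\Big)^{1/2}.
\]
Since $K\le T$, we have $K^2/T\le2\Phi(K)$, and \eqref{eq:local} yields \eqref{eq:var}.

Suppose now that $K>K_T$. Then $1\le T\lesssim K\lesssim\Phi(K)$, and the Fourier terms have just been bounded. On $|z|=\eta_0T$, \eqref{eq:cov} and the independence of the $C_i$ give
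\[
\E\Big|\overline Z(z)-\int e^{zc}f(c)\dd c\Big|^2\le(\rho+1/n)e^{AT}.
\]
For $j\le K$, we have $j!(\eta_0T)^{-j}\le(1+K/(\eta_0T))^K\le e^{\Phi(K)/\eta_0}$. By Cauchy's formula, $\overline Z^{(j)}(0)$ therefore estimates $\int c^jf(c)\dd c$ with mean squared error at most $(\rho+1/n)e^{A\Phi(K)}$. The absolute values of the coefficients of $p_l$ sum to $\sqrt{2l+1}\sum_j\binom lj\binom{l+j}j\le\sqrt{2l+1}\,8^l$. Thus the Legendre terms contribute at most $(\rho+1/n)e^{A\Phi(K)}$ in total. As $\rho\le1\wedge K\rho$ and $\Phi(K)\gtrsim1$, this proves \eqref{eq:var}.

If $K_*\ge A_2$, apply Proposition~\ref{prop:oracle} with $K=\lfloor K_*/A_2\rfloor$. It gives $\E\|\widehat f-f\|^2\lesssim K_*^{-2s}+\Psi(K_*)=2K_*^{-2s}$. If $K_*<A_2$, the bound $\|\widehat f-f\|\le L$ suffices.

\medskip\noindent\textbf{Step 2: sector models.}
It is enough to prove the lower bound in scheme (C). Fix a $C^\infty$ probability density $\kappa$ supported in $[0,1/2]$. Put $\beta=1/\sup\kappa<1$, and let $V$ denote a variable with density $\kappa$. Set
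\[
K=\lceil A_3K_*\rceil,\qquad h=1/K,\qquad \eps=\eps_0K^{-s},
\]
where $A_3\ge800$ is large, in particular $K\ge6$, and $\eps_0\le1/2$ is small. We must prove a lower bound of order $\eps^2$.

Every density below has the form $1+\eps\sum_l\phi_l((c-x_l)/h)$. The intervals $[x_l,x_l+h]$ have disjoint interiors, and the $\phi_l$ are smooth, supported in $[0,1]$ and uniformly bounded in $C^{r+1}$. Such a density belongs to $\cH_1(s,L)$ when $\eps_0$ is small.

In a \emph{sector model}, the individuals draw i.i.d.\ pairs $(g_i,C_i')$. Here $g_i\in\{0,1,\dots,G\}$ is a label and $C_i'\ge0$ is an idiosyncratic intensity. Sector $g\ge1$ carries a Poisson process $\Pi_g$ of intensity $\theta_g$, while $\Pi_0=0$ and $\theta_0=0$. Individual $i$ jumps at the points of $\Pi_{g_i}$ and at those of its own Poisson process of intensity $C'_i$. Thus $C_i=\theta_{g_i}+C_i'$. Given the pairs, all these processes, the jump sizes and the Brownian motions are independent. We use two facts.
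\begin{itemize}
\item Assumption~\ref{ass:dep} holds with $\gamma_{ij}=\ind_{\{g_i=g_j\ne0\}}$ for $i\ne j$, provided every sector has mass $\mathbb P(g_1=g)\le\rho$.
\item If the law of $(g_i,C_i')$ is fixed, the law of the panel is the image of the law of $(\Pi_g(T))_{g\ge1}$ under a Markov kernel that does not depend on $(\theta_g)$. Indeed, given their numbers, the points of the $\Pi_g$ are uniform on $[0,T]$.
\end{itemize}

One of the two terms of $K_*^{2s}\Psi(K_*)$ is at least $1/2$, so Steps 3--5 cover all cases. In Steps 3 and 5 we take $D$ and $w_l$ from Lemma~\ref{lem:match} and place $J=\lfloor K/(6D)\rfloor$ consecutive blocks $I_j$ of length $3Dh$ in $[1/2,1]$. Note that $JDh\ge1/12$. We write $x_{j,l}$ and $\pi_{j,\pm}$ for the grid and the measures of block $j$, and put $\kappa_{j,l}(c)=\kappa((c-x_{j,l})/h)$.

\medskip\noindent\textbf{Step 3: the case $K_*^{2s+1}e^{\Phi(K_*)}\ge n/2$.}
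Take independent trajectories and
\[
f_\omega=1+\beta\eps\sum_j\omega_j\sum_l(-1)^lw_l\,\kappa_{j,l}.
\]
A draw from $f_\omega$ can be made as follows. With probability $3Dh\beta$ the individual is assigned to block $j$, and then $C=\theta+hV$ with $\theta\sim\pi_{j,\omega_j}$ independent of $V$. Otherwise $C$ has density proportional to $1-\beta\sum_{j,l}\kappa_{j,l}\ge0$. A trajectory is therefore obtained, by a kernel free of $\omega$, from the block label and a $\mathrm{Poisson}(T\theta)$ count. For neighboring $\omega$, the Kullback--Leibler divergence is at most
\[
3nDh\beta\,\chi^2(\mathsf Q_+,\mathsf Q_-)\lesssim\eps_0^2\,nK^{-2s-1}e^{-\Phi(K)/800}\le2\eps_0^2 .
\]
Here we used $D\le1+\Phi(K)$ and $\Phi(K)\ge800\Phi(K_*)$. For small $\eps_0$, Pinsker's inequality and Lemma~\ref{lem:assouad} apply with $\delta^2\asymp\eps^2Dh$. The risk is at least of order $\eps^2$.

\medskip\noindent\textbf{Step 4: the case $K_*^{2s}(1\wedge K_*\rho)(e^{\Phi(K_*)}-1)\ge1/2$ and $\Phi(K_*)\le1$.}
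Here $e^{\Phi(K_*)}-1\le2K_*^2/T$, and hence $T\le4K^{2s+2}(1\wedge K\rho)$. Let $x_j=1/2+(j-1)h$ for $j\le J=\lfloor K/2\rfloor$. To each $x_j$ attach $R=\lceil1/(K\rho)\rceil$ sectors of mass $\beta h/R\le\rho$. Their members have $C'=hV$, and their common intensity is $x_j+\eps h\ind_{\{\omega_j=+\}}$. On label $0$, let $C'$ have the sub-probability density $1-\beta\sum_j\kappa((c-x_j)/h)$. The density of $C_i$ is then
\begin{equation}\label{eq:shift}
f_\omega(c)=1+\beta\sum_{j:\,\omega_j=+}\Big[\kappa\Big(\frac{c-x_j}h-\eps\Big)-\kappa\Big(\frac{c-x_j}h\Big)\Big].
\end{equation}
Since $\|\kappa(\cdot-\eps)-\kappa\|\asymp\eps$, the squared separation on $[x_j,x_j+h]$ is of order $\eps^2h$.

The divergence of $\mathrm{Poisson}(T\theta')$ from $\mathrm{Poisson}(T\theta)$ is at most $T(\theta'-\theta)^2/\theta$. As $R\le2/(1\wedge K\rho)$, the divergence between neighbors is at most $2RT\eps^2h^2\le16\eps_0^2$. Lemma~\ref{lem:assouad} again gives a lower bound of order $\eps^2$.

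\medskip\noindent\textbf{Step 5: the case $K_*^{2s}(1\wedge K_*\rho)(e^{\Phi(K_*)}-1)\ge1/2$ and $\Phi(K_*)>1$.}
Here $1/\rho\le2K_*^{2s+1}e^{\Phi(K_*)}$. To each block attach
\[
R=\big\lceil432D^2/\eps^2+3D/(K\rho)\big\rceil
\]
sectors of mass $3Dh\beta/R\le\rho$. Their members have $C'=hV$, and their common intensities lie on the grid of the block. Label $0$ has the sub-probability density $1-\beta\sum_{j,l}\kappa_{j,l}$. If $R_{j,l}$ sectors have intensity $x_{j,l}$, the density of $C_i$ is
\[
f=1+\beta\sum_{j,l}a_{j,l}\kappa_{j,l},\qquad a_{j,l}=3DR_{j,l}/R-1 .
\]

Draw the $R$ intensities of block $j$ independently from $\pi_{j,\omega_j}$. Then $a_{j,l}$ has mean $\omega_j\eps(-1)^lw_l$ and variance at most $9D/(2R)$. By Chebyshev's inequality, the event
\[
\max_l\big|a_{j,l}-\omega_j\eps(-1)^lw_l\big|\le\eps/2
\]
fails with probability at most $54D^2/(R\eps^2)\le1/8$. Condition on this event, independently in every block, and let $\mathbb P_\omega$ be the resulting mixture of sector models. All of these models belong to $\cP(s,L,\rho)$, since $|a_{j,l}|\le3\eps/2$. Opposite values of $\omega_j$ give coefficients at least $\eps$ apart for $D\le l<2D$. We may therefore take $\delta^2\asymp\eps^2Dh$.

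For neighboring $\omega$, only the counts of the $R$ sectors of one block change their law. Without the conditioning, these laws would be $\mathsf Q_\pm^{\otimes R}$. The total variation distance is thus at most $1/4+(R\chi^2(\mathsf Q_+,\mathsf Q_-)/2)^{1/2}$. Now $\eps^2/(K\rho)\le2e^{\Phi(K_*)}\le2e^{\Phi(K)/800}$, so that
\[
R\,\chi^2(\mathsf Q_+,\mathsf Q_-)\le A\,(1+\Phi(K))^2e^{-\Phi(K)/800}
\]
with an absolute constant $A$. Since $\Phi(K)\ge A_3$, this is at most $1/8$ for large $A_3$. Lemma~\ref{lem:assouad} completes the proof.
\end{proof}

The following corollary shows, among other things, that polynomially weak dependence affects only horizons of intermediate length.

\begin{coro}\label{cor}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item The minimax risk tends to zero if and only if $n\to\infty$ and $\rho/T\to0$.
\item Let $\rho=n^{-\alpha}$ with $0<\alpha<1$, and $T\asymp n^\tau$ with $\tau\ge0$. As $n\to\infty$, the minimax risk has the same order as for $\rho=0$ if and only if
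\[
\tau<\frac{2\alpha}{2s+1}\qquad\text{or}\qquad\tau\ge\frac2{2s+1}+\min\Big(1-\alpha,\frac{2s}{2s+1}\Big).
\]
\end{enumerate}
\end{coro}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
We have $K_*\to\infty$ if and only if $\Psi(K)\to0$ for each fixed $K$. For fixed $K$, $\Psi(K)$ is of order $1/n+\rho/T$. This proves the first part.

For the second, compare \eqref{eq:rate} for $M=n^\alpha$ and for $M=n$. If $\tau<2\alpha/(2s+1)$, both are in the first regime with $\ell\asymp\log n$. If $2\alpha/(2s+1)\le\tau<2/(2s+1)$, the first rate is at least of order $T^{-s}$ and the second is of order $(T\log n)^{-s}$. If $\tau\ge2/(2s+1)$, the second is of order $n^{-2s/(2s+1)}$. The first matches it exactly when $\max\{\frac\tau{2s+2},\frac{\tau+\alpha}{2s+3}\}\ge\frac1{2s+1}$.
\end{proof}

\subsection{Unknown smoothness}

For an i.i.d.\ sample, the $L^2$ minimax rate can be attained without knowing $s$; see, e.g., \cite{GL}. We now show that common jumps destroy this property. Logarithmic losses are classical for pointwise risk \cite{Lep,BL}, and they occur in $L^2$ for some severely ill-posed problems \cite{Tsy}. Here the cause is that a single sector count can distort the estimate over half of the support.

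We work in scheme (C) with the first-stage estimator $\widehat C_i=N_T^{(i)}/T$ of \cite{Fat}. Fix $\bar s>0$, and define $\mathcal V_J$ and $A_1$ with $r=\lceil\bar s\rceil-1$. For $T\ge2$, put
\[
\tau_T=\Big(\frac{6\log T}T\Big)^{1/2},\qquad
S_J(g)^2=\sum_{|k|\le A_1J}\Big|\frac1n\sum_ie_k(\widehat C_i)-\int e_kg\Big|^2 .
\]

\begin{lemm}\label{lem:dev}
There is a constant $A_4=A_4(\bar s,L)$ such that, with $t_J^2=A_4(J/n+J^2\tau_T^2)$, every model satisfying Assumption~\ref{ass:pop} obeys
\[
\E\big(9S_J(f)^2-t_J^2\big)_+\lesssim n^{-1}+JT^{-2},\qquad1\le J\le n\wedge\tau_T^{-1}.
\]
\end{lemm}

\begin{Theo}\label{thm:adapt}
Consider scheme (C) with $\rho=1$.
\begin{enumerate}
\item There is an estimator $\check f$, using only $\bar s$ and $L$, such that for all $s\in(0,\bar s]$ and $n,T\ge2$,
\[
\sup_{\cP(s,L,1)}\E\|\check f-f\|^2\lesssim n^{-\frac{2s}{2s+1}}+\Big(\frac{\log T}T\Big)^{\frac s{s+1}} .
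\]
\item Let $s>0$ and $\alpha>s/(s+1)$, and let $T\to\infty$ with $n=n(T)$ arbitrary. Suppose an estimator $\widetilde f$ has risk $O(T^{-\alpha})$ uniformly over the models with $f\equiv1$. Then
\[
\liminf_{T\to\infty}\Big(\frac T{\log T}\Big)^{\frac s{s+1}}\sup_{\cP(s,L,1)}\E\|\widetilde f-f\|^2>0 .
\]
\end{enumerate}
\end{Theo}

\begin{rema}
For $n\ge T$ and $\rho=1$, the minimax rate is $T^{-s/(s+1)}$. By part 2, an estimator that comes within logarithmic factors of this rate for some $s'>s$ must lose the factor $(\log T)^{s/(s+1)}$ at $s$. By part 1, no larger loss is necessary.
\end{rema}

\begin{proof}[\bf Proof of Theorem~\ref{thm:adapt}]
\textbf{Part 1.} If $\tau_T>1$, then $T$ is bounded and $\check f\equiv1$ suffices. Otherwise, let $J$ run over the powers of two in $[1,n\wedge\tau_T^{-1}]$, and let $f_J$ minimize $S_J$ over $\mathcal V_J$. For any $v\in\mathcal V_J$, \eqref{eq:frame} and Bessel's inequality give $\|f_J-v\|\le2\sqrt2\,S_J(v)\le3S_J(f)+3\|f-v\|$. Take for $v$ a piecewise Taylor polynomial of $f$. Then
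\[
\|f_J-f\|\le AJ^{-s}+t_J+\Xi,\qquad \Xi=\max_J\big(3S_J(f)-t_J\big)_+ .
\]
Summing Lemma~\ref{lem:dev} over $J$ gives $\E\Xi^2\lesssim(\log n)/n+1/T$.

Put $B_J=\max_{J'\ge J}(\|f_J-f_{J'}\|-2t_{J'})_+$, so that $B_J\le2AJ^{-s}+2\Xi$. Let $\widehat J$ minimize $B_J+2t_J$, and set $\check f=f_{\widehat J}$. For every $J$,
\[
\|\check f-f_J\|\le B_{J\wedge\widehat J}+2t_{J\vee\widehat J}\le2(B_J+2t_J).
\]
Hence $\|\check f-f\|\lesssim J^{-s}+t_J+\Xi$. It remains to choose $J\asymp\min\{n^{1/(2s+1)},\tau_T^{-1/(s+1)}\}$.

\textbf{Part 2.} Use the notation of Step 4 above with $K=\lceil(T/\log T)^{1/(2s+2)}\rceil$. Keep label $0$, but merge all sectors into one. Its members have $C'=h(I+V)$, where $I$ is uniform on $\{0,\dots,J-1\}$ and independent of $V$. Its common intensity is $1/2$ under $\mathbb P_-$ and $1/2+\eps h$ under $\mathbb P_+$. The corresponding densities are $1$ and the function \eqref{eq:shift} with all signs positive. Their distance $\delta$ satisfies $\delta^2\asymp\eps_0^2(\log T/T)^{s/(s+1)}$.

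The likelihood ratio of the sector count has second moment $e^{2T\eps^2h^2}\le T^{2\eps_0^2}$ under $\mathbb P_-$. By the Cauchy--Schwarz and Markov inequalities,
\[
\mathbb P_+\big(\|\widetilde f-1\|\ge\delta/2\big)^2\le T^{2\eps_0^2}\,O(T^{-\alpha})\,\delta^{-2}.
\]
This tends to zero if we fix $\eps_0$ with $2\eps_0^2<\alpha-s/(s+1)$. The risk under $\mathbb P_+$ is then at least $(1-o(1))\delta^2/4$.
\end{proof}

\section{Specialization to Gamma jumps with individual parameters}\label{sec:gamma}

We now remove the assumption of known common parameters from the discretely observed model. Fix a known Gamma shape $k_0>0$ and a known compact box $\Theta\subset(0,1]\times(0,\infty)^4$ with nonempty interior. Individual $i$ has an unknown $\cF_0$-measurable parameter
\[
\vartheta_i=(C_i,\lambda_i,b_i,a_i,\sigma_i)\in\Theta .
\]
Its trajectory solves \eqref{eq:sde} with coefficients $a_i,b_i,\sigma_i$, an $(\cF_t)$-Brownian motion $W^{(i)}$, and compensator $C_iq_i(x)\dd x\dd t$. Here $q_i$ is the Gamma density with shape $k_0$ and rate $\lambda_i$. Assumption~\ref{ass:dep} is imposed with $q_i$ in place of $q$, and Lemma~\ref{lem:cov} holds with the same change. We observe $Y^{(i)}_{l\Delta}$ for $0\le l\le m=T/\Delta$.

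Select $d\in\{1,\dots,5\}$ coordinates of $\vartheta_i$, the first being $C_i$. Let $U_i$ be the selected vector, rescaled coordinatewise so that the corresponding face of $\Theta$ becomes $[0,1]^d$. We assume that the $U_i$ are i.i.d.\ with density $f\in\cH_d(s,L)$. The other coordinates are arbitrary. This class is denoted by $\cP_d^\Gamma(s,L,\rho)$. The choices $(C_i,\lambda_i)$ and $(C_i,b_i)$ correspond to two extensions proposed in \cite{Fat}.

\subsection{Estimation of the individual parameters}

The following lemma provides a moment estimator that needs no jump detection.

\begin{lemm}\label{lem:first}
There is an $\R^d$-valued estimator $\widehat U_i$, computed from the $i$-th sampled trajectory, whose error $\zeta_i=\widehat U_i-U_i$ can be written as $\zeta_i'+\zeta_i''$ with
\[
\E_0|\zeta_i|^p\le A_pT^{-p/2}\quad(p\ge2),\qquad \E_0|\zeta_i''|^2\lesssim T^{-2},\qquad |\E_0\,\zeta'_{i,l}\zeta'_{j,l}|\lesssim\gamma_{ij}/T\quad(1\le l\le d).
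\]
\end{lemm}

\subsection{Estimation of the joint density}

Let $\widehat f$ be the estimator \eqref{eq:est} with $\cT_K=\{e_k:|k|\le K\}$ and $\widehat I(e_k)=n^{-1}\sum_ie_k(\widehat U_i)$. It is a two-stage procedure without deconvolution, and it does not use $\rho$. Put
\[
\mathfrak r_d=n^{-\frac{2s}{2s+d}}+\min\Big\{T^{-\frac s{s+1}},\ (\rho/T)^{\frac{2s}{2s+d+2}}\Big\}.
\]

\begin{Theo}\label{thm:gamma}
For all $n\ge2$, $T=m\Delta\ge1$ and $\rho\in[0,1]$,
\[
\mathfrak r_d\lesssim\inf_{\widetilde f}\sup_{\cP_d^\Gamma(s,L,\rho)}\E\|\widetilde f-f\|^2\le\sup_{\cP_d^\Gamma(s,L,\rho)}\E\|\widehat f-f\|^2\lesssim\mathfrak r_d+T^{-\frac{2s}{s+2}} .
\]
The lower bound also holds under continuous observation with the unselected coordinates known. In particular, $\mathfrak r_d$ is the minimax rate whenever $\rho\ge T^{-(s+d)/(s+2)}$ or $n\le T^{(2s+d)/(s+2)}$.
\end{Theo}

\begin{rema}
Under unrestricted dependence the rate is $n^{-2s/(2s+d)}+T^{-s/(s+1)}$, and the second term does not depend on $d$. Discrete sampling and individual nuisance parameters then cost only a constant factor.
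\end{rema}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gamma}]
\textbf{Upper bound.} Let $1\le K\le\min(\sqrt T,n^{1/d})$. Taylor's formula gives
\[
e_k(\widehat U_i)-e_k(U_i)=2\pi\ii\,k\cdot(\zeta'_i+\zeta_i'')\,e_k(U_i)+\int_0^1(1-t)(2\pi\ii\,k\cdot\zeta_i)^2e_k(U_i+t\zeta_i)\dd t .
\]
Average over $i$, expand the scalar products in coordinates, and bound $\E\sum_{|k|\le K}|\cdot|^2$ term by term with Lemma~\ref{lem:first}. By \eqref{eq:fej1} and \eqref{eq:local}, the terms in $\zeta'$ contribute at most $A(K^2/T)\{K^d/n+(1\wedge K^d\rho)\}$. For the other terms, use \eqref{eq:fej2}, the conditional Cauchy--Schwarz inequality, and \eqref{eq:local} with $\gamma\equiv1$. Since $\E_0[|\zeta_i|^4(1+K|\zeta_i|)^{4d}]\lesssim T^{-2}$, they contribute at most $AK^4/T^2$. Therefore
\[
\E\,\cD_K(f)^2\lesssim\frac{K^d}n+\frac{K^2}T(1\wedge K^d\rho)+\frac{K^4}{T^2}.
\]
Put $K^\circ=\max\{T^{1/(2s+2)},(T/\rho)^{1/(2s+d+2)}\}$ and $K=\lfloor\min\{n^{1/(2s+d)},K^\circ,T^{1/(s+2)}\}\rfloor$. Each of the three terms is then at most $K^{-2s}$, and Proposition~\ref{prop:oracle} gives the result.

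\textbf{Lower bound.} Fix the unselected coordinates. Independent trajectories carry no more information than $U_1,\dots,U_n$. This gives the classical bound $n^{-2s/(2s+d)}$, by Lemma~\ref{lem:assouad} with mean-zero bumps of width $h\asymp n^{-1/(2s+d)}$ and height $\eps_0h^s$.

For the second term, assume $\rho>0$ and repeat Step 4 of the proof of Theorem~\ref{thm:main} with $K=\lceil K^\circ\rceil+1$. Then $T\le K^{2s+2}(1\wedge K^d\rho)$. Replace $\kappa$ by its $d$-fold tensor product, and adjust $\beta$ and $V$ accordingly. Take $J=\lfloor K/2\rfloor K^{d-1}$ cubes of side $h$ in $[1/2,1]\times[0,1]^{d-1}$, with lower corners $x_j$. To each cube attach $R=\lceil1/(K^d\rho)\rceil$ sectors of mass $\beta h^d/R\le\rho$, whose members have
\[
U=x_j+hV+\eps h\ind_{\{\omega_j=+\}}(1,0,\dots,0).
\]
Let $[c_-,c_+]$ be the range of the intensity. Take $(c_+-c_-)hV_1$ as the idiosyncratic intensity and $c_-+(c_+-c_-)(x_{j,1}+\eps h\ind_{\{\omega_j=+\}})$ as the sector intensity. Again $\omega$ affects only the sector counts. The divergence between neighbors is at most $2RT\eps^2h^2\le4\eps_0^2$, and the squared separation on a cube is of order $\eps^2h^d$. Lemma~\ref{lem:assouad} gives a lower bound of order $(K^\circ)^{-2s}$, which is the second term of $\mathfrak r_d$.

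Finally, either of the two stated conditions implies $T^{-2s/(s+2)}\le\mathfrak r_d$.
\end{proof}

\section*{General conclusion}

In a BAJD panel with common jumps, the attainable resolution for the intensity density is the solution of $K^{2s}\Psi(K)=1$. At short horizons the panel behaves like $\min(n,1/\rho)$ independent trajectories. At longer horizons the errors shared within a sector become small, and two further regimes appear. The strength of the dependence need not be known. Under unrestricted dependence and for $n\ge T$, ignorance of the smoothness costs a logarithm.

Some questions remain. We have not determined the price of adaptation for intermediate $\rho$, or the exact rate with individual parameters outside the range of Theorem~\ref{thm:gamma}. All results hold up to constants, and the numerical performance of the estimators has not been studied.

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

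\begin{proof}[\bf Proof of Lemma~\ref{lem:cov}]
Since $C_i,C_j\le1$, both variables are terminal values of square-integrable martingales, conditionally on $\cF_0$. Their covariance is the mean of the quadratic covariation:
\[
\E_0X\overline{X'}=\E_0\int_0^TH_t\overline{H'_t}\dd\langle W^{(i)},W^{(j)}\rangle_t+\E_0\sum_{t\le T}G_t(\Delta J_t^{(i)})\overline{G'_t(\Delta J_t^{(j)})}\,\ind_{\{\Delta J^{(i)}_t>0,\ \Delta J^{(j)}_t>0\}} .
\]
Use $|xy|\le(|x|^2+|y|^2)/2$ in both terms, and apply Assumption~\ref{ass:dep} to $(i,j)$ and to $(j,i)$. For $i=j$, its two conditions hold trivially.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stab}]
Extend $v\in\mathcal V_J$ periodically. By equivalence of norms and scaling, each cube $I$ of the partition satisfies
\[
\sup_I|v|^2+J^{-2}\sup_I|\nabla v|^2\le AJ^d\int_I|v|^2 .
\]
Let $v_t$ be the translate of $v$ by $t\in(0,1/J]$ in the $j$-th coordinate. Points that stay in their cube contribute at most $A(Jt)^2\|v\|^2$ to $\|v_t-v\|^2$. The other points form a fraction $Jt$ of each cube and contribute at most $AJt\|v\|^2$. For $K\ge J$, average over $t\in(0,1/K]$ and use Parseval's identity. Since $K\int_0^{1/K}|e^{2\pi\ii k_jt}-1|^2\dd t\ge1$ when $|k_j|>K$, summing over $j$ gives
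\[
\sum_{|k|>K}\Big|\int e_kv\Big|^2\le A\frac JK\|v\|^2 .
\]
This proves \eqref{eq:frame}.

For the second claim in the Fourier case, we may assume $K\ge A_1$. Take $J=\lfloor K/A_1\rfloor$ and a piecewise Taylor polynomial $v\in\mathcal V_J$ with $\|f-g-v\|\lesssim J^{-s}$. Then apply \eqref{eq:frame} and Bessel's inequality. The Legendre case follows from Jackson's theorem: $f-g$ is uniformly within $AK^{-s}$ of a polynomial of degree at most $K$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:fejer}]
Take the multiple of the Fej\'er kernel
\[
F_K(x)=2^d\sum_k\prod_{j=1}^d\Big(1-\frac{|k_j|}{2K}\Big)_+e_k(x)=\prod_{j=1}^d\frac1K\Big(\frac{\sin2\pi Kx_j}{\sin\pi x_j}\Big)^2\le16^dH_K(x).
\]
Its Fourier coefficients are nonnegative, and they are at least one for $|k|\le K$. This gives \eqref{eq:fej1}. Inequality \eqref{eq:fej2} follows from $H_K(x+y)\le H_K(x)(1+K|y|)^{2d}$.

In \eqref{eq:local}, the diagonal contributes $K^d/n$. The remaining terms contribute at most $K^d\rho$, because $H_K\le K^d$. They also contribute at most $2^dL$, because $\gamma_{ij}\le1$, $f\le L$ and $\int_{[0,1]^d}H_K\le2^d$.
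\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:rate}]
The function $K^{2s}\Psi(K)$ increases continuously from $0$ to $\infty$. We have $\Psi(K)\ge K/n$, and $\Psi\le2$ on $(0,1]$. This gives existence, uniqueness and the bounds on $K_*$.

Put $w(K)=K^{2s}(1\wedge K/M)(e^{\Phi(K)}-1)$, and let $w(K')=1$. For $K\le n$ we have $1\wedge K/M=\max(K/n,1\wedge K\rho)$, so that $K^{2s}\Psi(K)\asymp\max\{K^{2s+1}/n,w(K)\}$. Multiplying $K$ by $t\ge1$ multiplies each of these functions by at least $t^{2s}$. Hence $K_*\asymp\min\{n^{1/(2s+1)},K'\}$, and it remains to find the order of $K'$.

Let $T\ge M^{2/(2s+1)}$. The solution of $K^{2s+2}(1\wedge K/M)=T$ is $\max\{T^{1/(2s+2)},(MT)^{1/(2s+3)}\}$, which is at most $\sqrt T$. At this point $e^{\Phi(K)}-1\asymp K^2/T$, so $w\asymp1$. This gives the last two lines of \eqref{eq:rate}.

Let $T<M^{2/(2s+1)}$, so that $\ell\ge1$ and $\sqrt T\le M$. Put $K_\ell=\Phi^{-1}(\ell)$. Inverting $x\log(1+x)$ shows that $K_\ell\asymp\sqrt{T\ell}+\ell/\log(e+\ell/T)$ and $\sqrt T\le K_\ell\le A\ell\sqrt T$. On the one hand, $w(K_\ell)\ge T^{s+1/2}e^{\ell-1}/M=1$. On the other hand, for $t\le1/2$, \eqref{eq:Phi} gives $w(tK_\ell)\le(tA\ell)^{2s+1}e^{1-\ell/2}$. This is at most one for a small constant $t$. Hence $K'\asymp K_\ell$.
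\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:match}]
Put $D=\max\{1,\lfloor K^2/(200(K+T))\rfloor\}$. The bounds on $D$ follow from $K\ge6$ and \eqref{eq:Phi}. Define the weights by
\[
\sum_lw_lz^l=(1+z+\dots+z^{2D-1})\Big(\frac{1+z}2\Big)^D .
\]
They have the stated properties. The polynomial has a zero of order at least $D$ at $z=-1$. Hence $\pi_\pm$ are probability measures whose moments of order less than $D$ agree.

By data processing, $\chi^2(\mathsf Q_+,\mathsf Q_-)\le\chi^2(\pi_+,\pi_-)\le8\eps^2$. If $K^2<200(K+T)$, then $K<400$ or $K^2/T<400$. In that case $\Phi(K)\le2400$ and the claim follows.

Assume now that $K^2\ge200(K+T)$. Let $\theta$ be uniform on the grid and let $\bar\theta$ be its geometric mean. Write $\mathsf P_\theta$ for $\mathrm{Poisson}(T\theta)$, and put $y=2T(3D/K)^2$. Since $x-1-\log x\le(x-1)^2/x$, we have $T(\E\theta-\bar\theta)\le T\,\E[(\theta-\bar\theta)^2/\theta]\le y$. Jensen's inequality gives
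\[
\mathsf Q_-(j)\ge\tfrac12\E\,\mathsf P_\theta(j)\ge\tfrac12\exp\E\log\mathsf P_\theta(j)\ge\tfrac12e^{-y}\mathsf P_{\bar\theta}(j).
\]
Also $\sum_j\mathsf P_\theta(j)\mathsf P_{\theta'}(j)/\mathsf P_{\bar\theta}(j)=\exp\{T(\theta-\bar\theta)(\theta'-\bar\theta)/\bar\theta\}$. Expanding the exponential,
\[
\chi^2(\mathsf Q_+,\mathsf Q_-)\le2e^y\sum_{p\ge D}\frac{(T/\bar\theta)^p}{p!}\Big(\int(\theta-\bar\theta)^p\dd(\pi_+-\pi_-)\Big)^2\le8\eps^2e^y\sum_{p\ge D}\frac{y^p}{p!}\le8\eps^2e^{2y}\Big(\frac{ey}D\Big)^D .
\]
With $t=K/T$, we have $y/D\le0.09/(1+t)$. Since $0.09\,e^{2.18}<1$, the last bound is at most $8\eps^2\{e(1+t)\}^{-D}$. Finally, using $t\ge\log(1+t)$,
\[
D\big(1+\log(1+t)\big)\ge\frac K{400}\,\frac t{1+t}\big(1+\log(1+t)\big)\ge\frac{\Phi(K)}{400}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:assouad}]
Given an estimator $\widetilde f$, let $\widetilde\omega_j$ index the set $\mathcal G_{j,\pm}$ closer to $\widetilde f|_{I_j}$. If $\widetilde\omega_j\ne\omega_j$, the squared loss on $I_j$ is at least $\delta^2/4$. Take $\omega$ uniform and pair the sign vectors that differ in coordinate $j$. The probability of error is then at least $(1-1/2)/2=1/4$. Summing over $j$ bounds the Bayes risk, and hence the maximal risk, from below.
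\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dev}]
Put $K=A_1J$ and $\zeta_i=\widehat C_i-C_i$. Split the error vector in $S_J(f)$ into three parts: the error obtained with the true $C_i$, the change due to indices with $|\zeta_i|\le\tau_T$, and the change due to the other indices. If $s_1,s_2,s_3$ are their norms, then $S_J(f)^2\le3(s_1^2+s_2^2+s_3^2)$. We use the inequality $(x-t)_+\le x^2/(4t)$ for $t>0$.

Let $X_i=(e_k(C_i)-\int e_kf)_{|k|\le K}$. Then $s_1^2\le12K/n+B$, where $B=n^{-2}\sum_{i\ne j}\langle X_i,X_j\rangle$. Since $f\le L$, Parseval's identity gives $\E|\langle X_1,X_2\rangle|^2\le3LK$. The $X_i$ are independent and centered, so $\E B^2\lesssim K/n^2$. Thus $\E(s_1^2-13K/n)_+\lesssim1/n$.

Next, write $e_k(\widehat C_i)-e_k(C_i)=\int_0^12\pi\ii k\zeta_i\,e_k(C_i+t\zeta_i)\dd t$. As $K\tau_T\le A_1$, \eqref{eq:fej2} gives $s_2^2\le AK^2\tau_T^2B'$, where $B'=n^{-2}\sum_{i,j}H_K(C_i-C_j)$. The kernel is bounded by $K\le A_1n$, and its mean given one argument is at most $2L$. Hence $\E B'\lesssim1$ and $\operatorname{Var}B'\lesssim1/n+K/n^2\lesssim1/n$. It follows that $\E(s_2^2-A'K^2\tau_T^2)_+\lesssim1/n$ for a suitable constant $A'$.

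Finally, Bernstein's inequality for the Poisson law and $\tau_T\le1$ give $\mathbb P(|\zeta_i|>\tau_T)\le2e^{-3T\tau_T^2/8}\le2T^{-2}$. Therefore $\E s_3^2\le24KT^{-2}$. Adding the three bounds proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:first}]
We drop the index $i$ and work conditionally on $\cF_0$. All bounds are uniform over $\Theta$. The generator acts on monomials by
\[
\mathcal Ly^j=-jby^j+\Big(ja+\frac{\sigma^2}2j(j-1)\Big)y^{j-1}+C\sum_{p=1}^j\binom jp\frac{k_0(k_0+1)\cdots(k_0+p-1)}{\lambda^p}\,y^{j-p}.
\]
Thus $Y$ is a polynomial process in the sense of \cite{CKT}. Its semigroup $P_t$ acts on polynomials of bounded degree by a triangular matrix with diagonal $(e^{-jbt})_j$. Induction on $j$ gives $\sup_t\E_0Y_t^j\le A_j$. Since $b>0$ and the jumps have a finite mean, $Y_t$ converges in law to an invariant distribution $\pi$ \cite[Theorem 2.4]{BBKP}. The moments of $\pi$ solve $\pi(\mathcal Ly^j)=0$, so they are continuous in $\vartheta$. The support of $\pi$ is unbounded, because the jumps are.

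\emph{Construction.} Let $\mathbf v(y)=(1,y,y^2,y^3)^\top$, and write $\mathcal L\mathbf v=\mathbf G\mathbf v$, with indices $0,\dots,3$. The matrix $\mathbf S_0=\pi(\mathbf v\mathbf v^\top)$ is positive definite, since $\pi$ has infinite support. Put $\mathbf S_1=e^{\Delta\mathbf G}\mathbf S_0$ and $\mathbf S(\vartheta)=(\mathbf S_0,\mathbf S_1)$. The eigenvalues of $\mathbf G$ are real, so $\mathbf G=\Delta^{-1}\log(\mathbf S_1\mathbf S_0^{-1})$ for the principal logarithm. Moreover,
\[
b=-\mathbf G_{11},\quad\sigma^2=\mathbf G_{21}-2\mathbf G_{10},\quad\lambda=(k_0+2)\frac{\mathbf G_{20}}{\mathbf G_{30}},\quad C=\frac{\lambda^2\mathbf G_{20}}{k_0(k_0+1)},\quad a=\mathbf G_{10}-\frac{Ck_0}\lambda .
\]
These formulas define a smooth map on a neighborhood of the compact set $\mathbf S(\Theta)$. After multiplying by a cutoff, we obtain a compactly supported $C^\infty$ map $\Upsilon$ with $\Upsilon(\mathbf S(\vartheta))=U$ for all $\vartheta\in\Theta$. With $X_l=Y_{l\Delta}$, set
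\[
\widehat U=\Upsilon(\widehat{\mathbf S}),\qquad
\widehat{\mathbf S}=\frac1m\sum_{l=1}^m\big(\mathbf v(X_{l-1})\mathbf v(X_{l-1})^\top,\ \mathbf v(X_l)\mathbf v(X_{l-1})^\top\big).
\]

\emph{Expansion.} Each entry of $\widehat{\mathbf S}$ is $m^{-1}\sum_lg(X_{l-1},X_l)$ for a monomial $g$. The corresponding entry of $\mathbf S(\vartheta)$ is $\pi(\bar g)$, where $\bar g(x)=P_\Delta[g(x,\cdot)](x)$. By triangularity, there is a polynomial $w$ with bounded coefficients such that $w-P_\Delta w=\bar g-\pi(\bar g)$. With $\tilde g(x,x')=g(x,x')+w(x')$,
\[
\sum_{l=1}^m\big(g(X_{l-1},X_l)-\pi(\bar g)\big)=\sum_{l=1}^m\big(\tilde g(X_{l-1},X_l)-P_\Delta[\tilde g(X_{l-1},\cdot)](X_{l-1})\big)+w(X_0)-w(X_m).
\]
On $((l-1)\Delta,l\Delta]$, apply It\^o's formula to the polynomial $\phi_t(y)=P_{l\Delta-t}[\tilde g(X_{l-1},\cdot)](y)$. The sum on the right is then a stochastic integral as in Lemma~\ref{lem:cov}, with
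\[
H_t=\sigma\sqrt{Y_{t-}}\,\phi_t'(Y_{t-}),\qquad G_t(x)=\phi_t(Y_{t-}+x)-\phi_t(Y_{t-}),\qquad Q\lesssim T .
\]
Its summands are martingale differences with bounded moments of all orders. By Burkholder's inequality, its $L^p$ norm is $O(\sqrt T)$. The boundary terms are $O(1)$ in every $L^p$.

Let $\mathbf X$ collect these stochastic integrals over all entries, and put $\zeta'=m^{-1}\mathrm D\Upsilon(\mathbf S(\vartheta))\mathbf X$. The first two claims follow from Taylor's formula for $\Upsilon$, whose derivatives are bounded. The third follows from Lemma~\ref{lem:cov} with $Q\lesssim1/T$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AH} B. Adcock and A. C. Hansen. Stable reconstructions in Hilbert spaces and the resolution of the Gibbs phenomenon. \emph{Appl. Comput. Harmon. Anal.}, 32:357--388, 2012.
\bibitem{BBKP} M. Barczy, M. Ben Alaya, A. Kebaier and G. Pap. Asymptotic properties of maximum likelihood estimator for the growth rate for a jump-type CIR process based on continuous time observations. \emph{Stochastic Process. Appl.}, 128:1135--1164, 2018.
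\bibitem{BGS} L. Barras, P. Gagliardini and O. Scaillet. Skill, scale, and value creation in the mutual fund industry. \emph{J. Finance}, 77:601--638, 2022.
\bibitem{BL} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24:2524--2535, 1996.
\bibitem{CD} P. Chao and E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.
\bibitem{CG} F. Comte and V. Genon-Catalot. Adaptive Laguerre density estimation for mixed Poisson models. \emph{Electron. J. Stat.}, 9:1113--1149, 2015.
\bibitem{CGS} F. Comte, V. Genon-Catalot and A. Samson. Nonparametric estimation for stochastic differential equations with random effects. \emph{Stochastic Process. Appl.}, 123:2522--2551, 2013.
\bibitem{CKT} C. Cuchiero, M. Keller-Ressel and J. Teichmann. Polynomial processes and their applications to mathematical finance. \emph{Finance Stoch.}, 16:711--740, 2012.
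\bibitem{Del} M. Delattre. A review on asymptotic inference in stochastic differential equations with mixed-effects. arXiv:2009.07516.
\bibitem{DFS} D. Duffie, D. Filipovi\'c and W. Schachermayer. Affine processes and applications in finance. \emph{Ann. Appl. Probab.}, 13:984--1053, 2003.
\bibitem{DG} D. Duffie and N. G\^arleanu. Risk and valuation of collateralized debt obligations. \emph{Financial Analysts Journal}, 57:41--59, 2001.
\bibitem{Efr} B. Efron. Correlated $z$-values and the accuracy of large-scale statistical estimates. \emph{J. Amer. Statist. Assoc.}, 105:1042--1055, 2010.
\bibitem{Fat} H. Fathallah. Random jump intensities and Bernstein density estimation in ergodic basic affine jump-diffusion processes. arXiv:2609.05567, 2026.
\bibitem{GL} A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.}, 39:1608--1632, 2011.
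\bibitem{HZ} Q. Han and C.-H. Zhang. Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596, 2026.
\bibitem{Hen} N. W. Hengartner. Adaptive demixing in Poisson mixture models. \emph{Ann. Statist.}, 25:917--928, 1997.
\bibitem{LK} J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.
\bibitem{Lep} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1990.
\bibitem{OY} R. Okui and T. Yanagi. Kernel estimation for panel data with heterogeneous dynamics. \emph{Econom. J.}, 23:156--175, 2020.
\bibitem{RR} F. Roueff and T. Ryd\'en. Nonparametric estimation of mixing densities for discrete distributions. \emph{Ann. Statist.}, 33:2066--2108, 2005.
\bibitem{Tsy} A. B. Tsybakov. On the best rate of adaptive estimation in some inverse problems. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 330:835--840, 2000.
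\bibitem{WY} Y. Wu and P. Yang. Polynomial methods in statistical inference: theory and practice. \emph{Found. Trends Commun. Inf. Theory}, 17:402--586, 2020.
\end{thebibliography}

\end{document}
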